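# Balanced Incremental Levels: Certified Nonsmooth Finite-Sum Minimization in $\tilde O(nd+d^{3/2}/\varepsilon)$ Time without Interpolation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stochastic subgradient methods spend $O(d)$ operations per iteration, but their guarantee for an average of $n$ Lipschitz convex losses in $d$ dimensions is of order $1/\varepsilon^2$ iterations. Polyak stepsizes and level adjustment have not changed this exponent. Faster general methods use proximal maps of the losses or cutting-plane computations. We show that neither is necessary. Our incremental method returns a point and a lower bound on the optimal value, with gap at most $\varepsilon$, after an expected $\tilde O(n+\sqrt d\,GR/\varepsilon)$ subgradient calls and $O(d)$ operations per call. Here $G$ is the Lipschitz constant and $R$ is the radius of the domain. The lower bound is valid on every run, and neither interpolation nor knowledge of the optimal value is required. The analysis holds in any norm. When $n>d$, the bound improves even on that of accelerated proximal methods, with $\sqrt d$ in place of $\sqrt n$. Consequences include faster algorithms for support vector machines and Lagrangian relaxation.**

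***Note to Practitioners*—The method is meant for problems in which each loss can only be evaluated and differentiated, for example because it is the value of an integer subproblem. It samples one loss per iteration, keeps its base stepsize fixed within an epoch, and stops on a guaranteed optimality gap. It stores $O(d)$ numbers per loss, or $O(1)$ for linear models. The results are theoretical, and the constants have not been tuned.**

***Index Terms*—Level adjustment, nonsmooth finite sums, variance reduction, non-interpolation, running time.**

## I. Introduction

We study the problem

$$\min_{x\in\mathcal X}\ f(x)=\psi(x)+\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is a convex set of radius $R$, the losses $f_i$ are convex and $G$-Lipschitz, and $\psi$ is a simple convex regularizer that may be zero. One *call* returns the value and a subgradient of one loss. The optimal value $f^\star$ is unknown, and the losses need not share a minimizer. The notation $\tilde O$ hides logarithmic factors.

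### A. Background and literature review

**Stepsizes.** Stochastic mirror descent reaches accuracy $\varepsilon$ with $O(G^2R^2/\varepsilon^2)$ calls [1]. Stochastic versions of Polyak's rule [2] work best under interpolation [3]. Without it, exact convergence can be restored by making the steps decrease [4].

**Levels.** A level is a computable substitute for $f^\star$ [5]. Liu et al. [6] raise the level when a system of linear inequalities becomes infeasible. The AccSPS method of Qin et al. [7], which is the starting point of this paper, combines that test with variance reduction. Its aim is fast convergence with cheap, non-diminishing steps when interpolation fails. Under bounded gradients, the rate stated in [7] is $O(1/\sqrt k)$ when $f^\star$ is known. Otherwise its bound contains the level error, for which no rate is given. Tables of per-loss lower models also appear in [8]–[10].

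**Faster methods with stronger tools.** Cutting-plane methods need $\tilde O(d)$ full subgradients and $\tilde O(d^2)$ additional operations per iteration [11], [12]. They can be improved when each loss depends on few coordinates [13]. If the proximal map of every loss is available, smoothing and accelerated variance reduction need $\tilde O(n+\sqrt n\,GR/\varepsilon)$ proximal calls [14]–[16]. In high dimension, the better of this bound and the stochastic subgradient bound is optimal up to logarithms [14]. For least squares and closely related smooth models, leverage scores allow $\sqrt n$ to be replaced by $\sqrt d$ [17]. Interior-point methods handle explicit problems such as $\ell_1$ regression [18]. These last two techniques depend on the structure of the losses.

### B. Main contributions

We obtain the rate $\tilde O(\sqrt d/k)$, for both the objective value and the level, at the iteration cost of a stochastic subgradient method. Table I compares the bounds.

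**TABLE I.** Cost on a Euclidean ball, up to logarithms, with $Q=GR/\varepsilon$

| Method | Access to a loss | Calls | Other operations |
|---|---|---|---|
| Stochastic subgradient [1] | subgradient | $Q^2$ | $dQ^2$ |
| Cutting planes [11], [12] | subgradient | $nd$ | $nd^2+d^3$ |
| Accelerated variance reduction [14]–[16] | proximal map | $n+\sqrt n\,Q$ | $nd+d\sqrt n\,Q$ |
| **This paper** | subgradient | $n+\sqrt d\,Q$ | $nd+d^{3/2}Q$ |

For example, take $d=\sqrt n$ and $Q=n^{3/4}$. The first two methods use about $n^{3/2}$ calls, and the third uses $n^{5/4}$ proximal calls. Ours uses $\tilde O(n)$ calls and $\tilde O(nd)$ time.

- Section II introduces the balanced incremental level (BIL) method. A table of lower models turns (1) into an average of nonnegative functions, on which the method can afford deliberately biased random weights.
- Section III states the main result, Theorem III.3, for an arbitrary norm and mirror map.
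- Section IV explains how the bias removes the usual variance term.
- Section V treats regularized problems, sharp problems, sparse linear models and Lagrangian relaxation.

Several ingredients are borrowed. The direction is the SAGA estimator [19]. The coupling of the iterates comes from double averaging [20] and accelerated mirror dynamics [21], and Poisson timing is used in [22]. The biased coin is modeled on the self-balancing walk of [23]. Exact cancellation through state-dependent jump rates is familiar from piecewise deterministic samplers [24]. Lemma A.1 uses a change of measure of the kind found in fluctuation theorems [25].

## II. Balanced incremental steps with level adjustment

We first describe the directions, then the stepsizes, the level adjustment and the complete algorithm.

**Assumption II.1.** The set $\mathcal X$ is nonempty, compact and convex. A continuous function $\omega:\mathcal X\to[0,R^2/2]$ is $1$-strongly convex with respect to a norm $\|\cdot\|$. The functions $f_i$ and $\psi$ are convex on $\mathcal X$. They have Borel subgradient selections $g_i(x)$ and $\psi'(x)$ with dual norm at most $G$, and a call returns $(f_i(x),g_i(x))$.

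Define

$$\omega^*(w)=\max_{y\in\mathcal X}\{\langle w,y\rangle-\omega(y)\},$$

and let $P(w)=\nabla\omega^*(w)$ be the maximizer. Strong convexity gives $\|P(w)-P(w')\|\le\|w-w'\|_*$. It also shows that every point of $\mathcal X$ is within distance $R$ of $x^c=P(0)$.

The *basic operations* are evaluating $P$, $\psi$ or $\psi'$, minimizing $\psi$ plus a linear function over $\mathcal X$, and sampling uniformly from $\mathcal X$ or from the dual unit ball. Uniform distributions on $\mathcal X$ refer to volume in its affine hull. We count real arithmetic, elementary functions and scalar random draws at unit cost. Each basic operation then costs $O(d)$ for a Euclidean ball or a box with $\psi=\frac\lambda2\|x\|_2^2$, $\lambda\ge0$. The same is true for the simplex with the entropy function $\omega$ and $\psi=0$.

### A. Variance-reduced directions

A *cut* of $f_i$ is an affine function $y\mapsto f_i(x)+\langle g_i(x),y-x\rangle$.

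**Definition II.2.** A *table* is a list $\ell_1,\dots,\ell_n$ in which $\ell_i$ is a convex combination of cuts of $f_i$. Its average, model and level are

$$\ell=\frac1n\sum_i\ell_i,\qquad m=\psi+\ell,\qquad \hat f=\min_{\mathcal X}m.$$

Its residual losses and directions are

$$h_i=f_i-\ell_i+m-\hat f,\qquad v_i(x)=g_i(x)-\nabla\ell_i+\nabla\ell+\psi'(x).\tag{2}$$

Since $\ell_i\le f_i$, we have $\hat f\le f^\star$. On $\mathcal X$,

$$h_i\ge0,\qquad \frac1n\sum_i h_i=f-\hat f,\qquad \frac1n\sum_i v_i(x)\in\partial f(x),\qquad \|v_i(x)\|_*\le4G.\tag{3}$$

The method also keeps an incumbent $\bar x$, with *gap* $\Delta=f(\bar x)-\hat f$.

### B. Balanced stepsizes

The table is frozen during an epoch. An epoch has a parameter $\nu\ge8$, which bounds its expected number of iterations. Put

$$L=\log\nu,\qquad \eta=\frac{R}{32\,G\sqrt d\,L},\qquad \delta=\frac{32\,GR}{\sqrt d}.\tag{4}$$

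Logarithms are natural, so $L\ge2$. The base stepsize $\eta$ depends on the epoch length only logarithmically. We also use the soft clipping function

$$c(u)=\int_0^u(1-\chi(r))\,dr,\qquad \chi(r)=\min\{1,e^{L(4|r|-2)}\}.\tag{5}$$

It has an elementary closed form, is odd and nondecreasing, and satisfies $|c|\le1/2$.

Time runs from $t_0=1/\nu$ to $1$. Initially $x(t_0)$ is uniform on $\mathcal X$, and $w(t_0)$ is independently uniform on $\{\|w\|_*\le R\}$. Iterations occur at the times of a Poisson process of rate $\nu$. Between them, $w$ is constant and $\dot x=\frac2t(P(w)-x)$. Explicitly,

$$x(t')=P(w)+(t/t')^2\,\big(x(t)-P(w)\big).\tag{6}$$

At an iteration, draw a uniform index $i$ and an exponential variable $E$ of mean one. Then set

$$s=\begin{cases}E&\text{with probability }\ \frac12+\frac12\,c\big(\langle v_i(x),P(w)-x\rangle/\delta\big),\\[2pt]0&\text{otherwise,}\end{cases}\qquad w\leftarrow w-\eta s\,v_i(x).\tag{7}$$

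All draws use fresh randomness.

### C. Level adjustment

Let $x^k,i_k,v^k,s_k$ be the point, index, direction and weight of iteration $k$. Accumulate

$$S_i=\sum_{k:i_k=i}s_k,\qquad C_i(y)=\sum_{k:i_k=i}s_k\big[f_i(x^k)+\langle g_i(x^k),y-x^k\rangle\big].$$

With $B=\max_iS_i$, the candidate table is

$$\ell_i^+=(1-S_i/B)\,\ell_i+C_i/B.\tag{8}$$

If $B=0$, take $\ell_i^+=\ell_i$. The candidate is adopted if its level exceeds $\hat f$. Let $\hat f'$ be the resulting level, and define

$$\Gamma=\min_{y\in\mathcal X}\sum_ks_k\big[h_{i_k}(x^k)+\langle v^k,y-x^k\rangle\big].$$

**Theorem II.3.** *For every realization of the epoch, (8) is a table, and*

$$\hat f\le\hat f'\le f^\star,\qquad \Gamma\le nB\,(\hat f'-\hat f).\tag{9}$$

The proof is in Appendix A-A. The adjustment needs no linear feasibility test.

### D. The BIL algorithm

The observed gap determines the length of the next epoch:

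$$\nu(\Delta)=2n\log(2n)+2\kappa\log\kappa,\qquad \kappa=\frac{2000\,GR\sqrt d}{\Delta}.\tag{10}$$

**Algorithm 1** (BIL)

1. Set $\bar x=x^c$, and let $\ell_i$ be the cut of $f_i$ at $x^c$.
2. Compute $\hat f$ and $\Delta$. If $\Delta\le\varepsilon$, return $(\bar x,\hat f)$.
3. Set $\nu=\nu(\Delta)$, $t=1/\nu$ and all $S_i,C_i$ to zero. Draw $x$ and $w$ as in Section II-B.
4. Draw an exponential waiting time $\tau$ of mean $1/\nu$. Advance $x$ by (6) to $t'=\min\{1,t+\tau\}$, and set $t=t'$.
5. If $t<1$, perform (7), update $S_i$ and $C_i$, and go to step 4.
6. Evaluate $f(x)$. If $f(x)<f(\bar x)$, set $\bar x=x$.
7. Adopt the table (8) if it raises the level. Go to step 2.

Initially $f(\bar x)=m(x^c)$ and $m$ is $2G$-Lipschitz, so $\Delta\le2GR$. The gap never increases.

## III. Convergence analysis

Assumption II.1 is in force throughout. In the first two theorems, expectations are conditional on the table and incumbent at the start of the epoch.

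**Theorem III.1.** *If $\Delta\le2GR$ and $\nu\ge8$, then*

$$\mathbb E\,\Gamma\ \ge\ \frac\nu4\,\mathbb E\big[f(x(1))-\hat f\big]-209\,GR\sqrt d\,\log\nu.\tag{11}$$

The proof is in Appendices A-B and A-C. The classical analysis of dual averaging has an error of order $GR\sqrt\nu$ at this point. In (11), the error grows only logarithmically with the number of iterations.

**Theorem III.2.** *Suppose also that $\nu\ge2n\log n$, and put $\mathcal E=53\,GR\sqrt d\,(\log\nu)/\nu$. The level and gap after the epoch satisfy*

$$\mathbb E\hat f'\ge\frac{15}{16}\hat f+\frac1{16}\mathbb Ef(x(1))-\mathcal E,\qquad \mathbb E\Delta'\le\frac{15}{16}\Delta+\mathcal E.\tag{12}$$

The proof is in Appendix A-D. The first inequality has the convex-combination form of the level updates in [6], [7]. Here the progress is obtained within a prescribed expected number of calls.

**Theorem III.3 (Main theorem).** *Let $0<\varepsilon\le GR$. Algorithm 1 terminates almost surely, and its output always satisfies*

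$$\hat f\le f^\star\le f(\bar x)\le\hat f+\varepsilon.$$

*The expected number of epochs is $O(\log(2GR/\varepsilon))$. The expected number of calls is*

$$O\!\left(n\log(2n)\log\frac{2GR}{\varepsilon}+\frac{\sqrt d\,GR}{\varepsilon}\log\frac{2dGR}{\varepsilon}\right).\tag{13}$$

*The amortized work per call is $O(d)$ arithmetic operations and $O(1)$ basic operations. The method stores $O(nd)$ numbers.*

The proof is in Appendix A-E.

Every method with an always-valid finite lower bound must call all $n$ losses, because an uncalled loss could be lowered by an arbitrary constant. Hence (13) is optimal among such methods, up to logarithms, when $\varepsilon\ge GR\sqrt d/n$. Also, the power of $d$ cannot be reduced in a general bound of the form $\tilde O(n+d^aGR/\varepsilon)$. Already for $n=1$, accuracy of order $GR/\sqrt d$ requires $\Omega(d)$ calls [26]. We do not claim optimality at every accuracy: cutting planes use fewer calls when $\varepsilon$ is very small.

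## IV. Dynamics in BIL: an illustrative computation

This section gives intuition and is not used in the proofs. Consider a Euclidean ball, and ignore both projection and clipping. For a sampled direction $v$, put

$$u=\langle v,P(w)-x\rangle/\delta,\qquad \beta_v=\eta\|v\|_2^2/\delta.$$

With a fair coin in (7), each iteration contributes the familiar error $\frac\delta2\beta_v=\frac\eta2\|v\|_2^2$. These errors accumulate, which is why stepsizes are normally made small. With the biased coin, the error becomes

$$\frac\delta2\big[(1+u)\beta_v-u^2\big].$$

The negative term helps unless $v$ is nearly orthogonal to $P(w)-x$. With a frozen table, the directions $v_i(x)$ do not depend on $w$. Lemma A.1 shows that the accumulated error is then limited by the entropy that the state $(x,w)$ can gain, which is $O(d\log\nu)$.

The bias changes the weight of a loss by a constant factor. Applied to the original losses, this could move the minimizer far away. The residual losses, however, are nonnegative and have average at most $\Delta$ at an optimum. Reweighting them causes an error on the scale of the current gap. Since (8) is valid for any nonnegative weights, a constant fraction of that gap can still be closed in each epoch.

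## V. Applications

The following results use the Euclidean norm. Their proofs are in Appendix A-F. A *certified $\varepsilon$-solution* is a pair $(\bar x,\hat f)$ with $\hat f\le f^\star\le f(\bar x)\le\hat f+\varepsilon$.

**Corollary V.1 (Regularized and sharp problems).** *Consider (1) on $\mathbb R^d$, with convex $G$-Lipschitz losses.*

*(a) Let $\psi=\frac\lambda2\|x\|_2^2$ with $\lambda>0$, and let $0<\varepsilon<G^2/(2\lambda)$. A certified $\varepsilon$-solution is found with an expected*

$$\tilde O\big(n+G\sqrt{d/(\lambda\varepsilon)}\big)$$

*calls.*

*(b) Let $\psi=0$. Suppose the solution set $\mathcal X^\star$ is nonempty and $f(x)-f^\star\ge\mu\,\mathrm{dist}(x,\mathcal X^\star)$ for a known $\mu\in(0,G]$. Given $x^0$ and $\varepsilon_0\ge\max\{\varepsilon,f(x^0)-f^\star\}$, an expected*

$$\tilde O\big((n+\sqrt d\,G/\mu)\log(2\varepsilon_0/\varepsilon)\big)$$

*calls suffice.*

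*In both cases the amortized work per call is $O(d)$.*

For comparison, the classical bound for Polyak's method in case (b) is $O(n(G/\mu)^2\log(2\varepsilon_0/\varepsilon))$ calls, with $f^\star$ known.

**Corollary V.2 (Sparse linear models).** *Let $f_i(x)=\sigma_i(\langle a_i,x\rangle)$, where $0<\|a_i\|_2\le G$. Suppose each $\sigma_i$ is convex and $1$-Lipschitz, with values and subgradients computable in constant time. Let $Z$ be the total number of nonzero entries in the $a_i$. Then Corollary V.1(a) can be implemented in expected time*

$$\tilde O\Big(d+Z+\frac Zn\,G\sqrt{\frac d{\lambda\varepsilon}}\Big),$$

*with $O(n+d)$ memory in addition to the data.*

This covers hinge-loss support vector machines and regularized least absolute deviations. Accelerated dual coordinate ascent uses $\tilde O(n+G\sqrt{n/(\lambda\varepsilon)})$ iterations on these problems [15]. Our accuracy-dependent term is smaller by the factor $\sqrt{n/d}$.

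**Corollary V.3 (Lagrangian relaxation).** *Let $Y_i$ be finite sets with $\|A_iy-b\|_2\le G$ for $y\in Y_i$, where $b\in\mathbb R^d$. Suppose the problem*

$$\mathrm{OPT}=\min\Big\{\frac1n\sum_i\langle p_i,y_i\rangle:\ \frac1n\sum_iA_iy_i=b,\ \ y_i\in\operatorname{conv}Y_i\Big\}$$

*is feasible. For $R>0$ and $0<\varepsilon\le GR$, an expected $\tilde O(n+\sqrt d\,GR/\varepsilon)$ linear optimizations over individual sets $Y_i$ produce $\bar y_i\in\operatorname{conv}Y_i$ with*

$$\frac1n\sum_i\langle p_i,\bar y_i\rangle+R\,\Big\|\frac1n\sum_iA_i\bar y_i-b\Big\|_2\le\mathrm{OPT}+\varepsilon.$$

## VI. Conclusion

Nonsmooth convex finite sums can be minimized, with a certificate, in $\tilde O(n+\sqrt d\,GR/\varepsilon)$ iterations that each have the cost of a stochastic subgradient step. The table of lower models makes biased weights harmless, and the biased weights keep the variance term from accumulating.

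The analysis assumes real arithmetic and known bounds $G$ and $R$. For general losses, the table takes $O(nd)$ memory. We leave open whether the same running time is possible with the $O(d)$ memory of a snapshot method.

## Appendix A. Proofs of Main Theorems

### A. Proof of Theorem II.3

If $B=0$, then $\Gamma=0$ and the table does not change. Suppose $B>0$. Since $0\le S_i\le B$, each $\ell_i^+$ is a convex combination of cuts of $f_i$. Its model $m^+$ therefore satisfies $m^+\le f$, which gives $\hat f\le\hat f'\le f^\star$.

By (2) and convexity of $\psi$, for $y\in\mathcal X$ and $i=i_k$,

$$h_i(x^k)+\langle v^k,y-x^k\rangle\le f_i(x^k)+\langle g_i(x^k),y-x^k\rangle-\ell_i(y)+m(y)-\hat f.$$

Multiply by $s_k$ and sum. By (8), $\sum_i(C_i-S_i\ell_i)=nB(m^+-m)$. Also $\sum_ks_k\le nB$ and $m(y)\ge\hat f$. The sum is therefore at most $nB(m^+(y)-\hat f)$. Minimizing over $y$ proves (9). □

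### B. Two lemmas on the balanced weights

Write $Y=(x,w)$ and $Y_t=(x(t),w(t))$. Define

$$\zeta_i(Y,r)=\frac{\langle v_i(x),P(w-r\eta v_i(x))-x\rangle}{\delta},\qquad q_i(Y)=1+c(\zeta_i(Y,0)).$$

The functions $\zeta_i$ are bounded, and $\frac12\le q_i\le\frac32$.

Call an iteration with $s>0$ a *jump*. Jumps with index $i$ and weight $s$ have intensity

$$\frac{\nu}{2n}\,q_i(Y_{t-})\,e^{-s}\,ds\,dt.$$

For bounded Borel functions $F_i$, the compensation formula and Fubini's theorem give

$$\mathbb E\sum_{\text{jumps }(t,i,s)}\int_0^sF_i(Y_{t-},r)\,dr=\frac\nu{2n}\sum_i\mathbb E\int_{t_0}^1q_i(Y_t)\int_0^\infty e^{-r}F_i(Y_t,r)\,dr\,dt.\tag{14}$$

For a continuous function $\phi:\mathbb R\to\mathbb R$, put

$$\mathcal D_i\phi(Y)=\phi(\zeta_i(Y,0))-q_i(Y)\int_0^\infty e^{-r}\phi(\zeta_i(Y,r))\,dr,$$

$$\mathcal I(\phi)=\frac\nu{2n}\sum_i\mathbb E\int_{t_0}^1\mathcal D_i\phi(Y_t)\,dt.$$

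The functional $\mathcal I$ is linear. The error in the convergence proof will be $\delta\,\mathcal I(\mathrm{id})$, where $\mathrm{id}(u)=u$. We first bound its clipped version.

**Lemma A.1.** $\mathcal I(c)\le3dL+d$.

*Proof.* Define

$$W=\frac\nu{2n}\sum_i\int_{t_0}^1c(\zeta_i(Y_t,0))\,dt-\sum_{\text{jumps }(t,i,s)}\int_0^sc(\zeta_i(Y_{t-},r))\,dr.$$

This variable is integrable, and (14) gives $\mathbb EW=\mathcal I(c)$.

*Step 1: reweighting the paths.* Condition on $Y_{t_0}$. The probability density of having exactly the jumps $(t_j,i_j,s_j)$, $j=1,\dots,J$, with $t_0<t_1<\dots<t_J<1$, is

$$\exp\Big(-\frac\nu{2n}\sum_i\int_{t_0}^1q_i(Y_t)\,dt\Big)\prod_{j=1}^J\frac\nu{2n}\,q_{i_j}(Y_{t_j-})\,e^{-s_j}.$$

Note that $1+c(\zeta_i(Y,r))=q_i(x,w-r\eta v_i(x))$. Multiplying the density by $e^W$ therefore gives

$$e^{-\nu(1-t_0)/2}\prod_{j=1}^J\frac\nu{2n}\,k_{i_j}(Y_{t_j-},s_j),$$

where

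$$k_i(Y,s)=q_i(x,w)\exp\Big(-\int_0^sq_i(x,w-r\eta v_i(x))\,dr\Big).$$

For Borel $\varphi\ge0$ on $\mathcal X\times\mathbb R^d$, define

$$\mathcal K\varphi(x,w)=\frac1n\sum_i\int_0^\infty k_i(Y,s)\,\varphi(x,w-s\eta v_i(x))\,ds,$$

$$T_{t,t'}\varphi(x,w)=\varphi\big(P(w)+(t/t')^2(x-P(w)),\,w\big).$$

Summing over all paths yields

$$\mathbb E[e^W\varphi(Y_1)\mid Y_{t_0}]=e^{-\nu(1-t_0)/2}\sum_{J\ge0}\Big(\frac\nu2\Big)^J\int\big(T_{t_0,t_1}\mathcal K\,T_{t_1,t_2}\cdots\mathcal K\,T_{t_J,1}\varphi\big)(Y_{t_0})\,dt_1\cdots dt_J.\tag{15}$$

The integral is over $t_0<t_1<\dots<t_J<1$. For $J=0$ it means $T_{t_0,1}\varphi(Y_{t_0})$.

*Step 2: the effect on volume.* Let $\pi$ be the product of the uniform probability measure on $\mathcal X$ and Lebesgue measure on $\mathbb R^d$.

Fix $x$ and $i$, and substitute $w=w'+s\eta v_i(x)$ in the integral of $\mathcal K\varphi$. This is a translation, because $v_i(x)$ does not depend on $w$. With $A(r)=q_i(x,w'+r\eta v_i(x))\ge\frac12$, the coefficient of $\varphi(x,w')$ becomes

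$$\int_0^\infty A(s)\exp\Big(-\int_0^sA(r)\,dr\Big)\,ds=1.$$

Hence $\int\mathcal K\varphi\,d\pi=\int\varphi\,d\pi$.

For fixed $w$, the map in $T_{t,t'}$ is a homothety of ratio $(t/t')^2$ that sends $\mathcal X$ into itself. Hence

$$\int T_{t,t'}\varphi\,d\pi\le(t'/t)^{2d}\int\varphi\,d\pi.$$

In every term of (15), these factors multiply to $t_0^{-2d}=\nu^{2d}$. The time simplex has volume $(1-t_0)^J/J!$, so the sum over $J$ cancels the leading exponential.

Let $\Omega$ be the volume of the dual unit ball. The law of $Y_{t_0}$ has density at most $1/(\Omega R^d)$ with respect to $\pi$. We conclude that

$$\mathbb E[e^W\varphi(Y_1)]\le\frac{\nu^{2d}}{\Omega R^d}\int\varphi\,d\pi.\tag{16}$$

*Step 3: choosing the test function.* Take $\varphi(x,w)=\exp(-d\|w\|_*/(\nu R))$. Then

$$\int\varphi\,d\pi=d!\,\Omega\,(\nu R/d)^d\le\Omega(\nu R)^d.$$

Jensen's inequality applied to (16) gives

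$$\mathbb EW\le3dL+\frac{d\,\mathbb E\|w(1)\|_*}{\nu R}.$$

Finally, $\mathbb E\sum_ks_k\le\nu$, so $\mathbb E\|w(1)\|_*\le R+4G\eta\nu\le R+\nu R/16\le\nu R$. □

**Lemma A.2.** $\mathcal I(\mathrm{id})\le4dL$.

*Proof.* Let $\rho(u)=u-c(u)=\int_0^u\chi(r)\,dr$. This function is odd and increasing. Put

$$\beta=16G^2\eta/\delta=1/(64L).$$

Fix $i$ and $Y$, and write $u=\zeta_i(Y,0)$. Since $P$ is $1$-Lipschitz and $\|v_i\|_*\le4G$, we have $\zeta_i(Y,r)\ge u-\beta r$ for $r\ge0$. Since $\log\chi$ is $4L$-Lipschitz, $\chi(u-\beta r)\le\chi(u)e^{r/16}$. Monotonicity and integration by parts now give

$$\int_0^\infty e^{-r}\rho(\zeta_i(Y,r))\,dr\ge\rho(u)-\beta\int_0^\infty e^{-r}\chi(u-\beta r)\,dr\ge\rho(u)-\tfrac{16}{15}\beta\chi(u).$$

Using $q_i=1+c(u)\le\frac32$, we obtain

$$\mathcal D_i\rho(Y)\le-c(u)\rho(u)+2\beta\chi(u).\tag{17}$$

The right side is even in $u$, so it is enough to bound it for $u\ge0$.

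If $u\le\frac14$, then $\chi(u)\le1/\nu$ and $c(u)\rho(u)\ge0$. The right side is at most $2\beta/\nu$.

If $u>\frac14$, then $c(u)\ge\frac14(1-1/\nu)$ and

$$\rho(u)\ge\int_0^{1/4}\chi(u-r)\,dr\ge\chi(u)\int_0^{1/4}e^{-4Lr}\,dr=\chi(u)\,\frac{1-1/\nu}{4L}.$$

Since $\nu\ge8$, it follows that $c(u)\rho(u)\ge\chi(u)/(32L)=2\beta\chi(u)$. The right side of (17) is then nonpositive.

Thus $\mathcal D_i\rho\le2\beta/\nu$ everywhere, and $\mathcal I(\rho)\le\beta$. By Lemma A.1 and $L\ge2$,

$$\mathcal I(\mathrm{id})=\mathcal I(c)+\mathcal I(\rho)\le3dL+d+\beta\le4dL.\qquad\square$$

### C. Proof of Theorem III.1

For $y\in\mathcal X$, define

$$M_t(y)=\frac{\omega(y)-\langle w(t_0),y\rangle}{\eta}+\sum_k s_k\big[h_{i_k}(x^k)+\langle v^k,y-x^k\rangle\big],$$

where the sum runs over the iterations up to time $t$. Since $w(t)=w(t_0)-\eta\sum_ks_kv^k$, the minimum of $M_t$ over $\mathcal X$ is

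$$M_t^\star=-\frac{\omega^*(w(t))}{\eta}+\sum_ks_k\big[h_{i_k}(x^k)-\langle v^k,x^k\rangle\big].$$

This quantity is constant between jumps. Because $\nabla\omega^*=P$, a jump from $Y$ with index $i$ and weight $s$ changes it by

$$\int_0^s\big[h_i(x)+\delta\,\zeta_i(Y,r)\big]\,dr.$$

By (14) and the definition of $\mathcal I$,

$$\mathbb E[M_1^\star-M_{t_0}^\star]=\frac\nu{2n}\sum_i\mathbb E\int_{t_0}^1\big[q_i(Y_t)h_i(x(t))+\delta\,\zeta_i(Y_t,0)\big]\,dt-\delta\,\mathcal I(\mathrm{id}).\tag{18}$$

We treat the two terms of the integrand separately. Since $h_i\ge0$ and $q_i\ge\frac12$, (3) gives

$$\frac1n\sum_iq_i(Y_t)h_i(x(t))\ge\frac12\big(f(x(t))-\hat f\big).\tag{19}$$

Next, $\bar v=\frac1n\sum_iv_i(x(t))$ is a subgradient of $f$ at $x(t)$. The function

$$t'\mapsto f(x(t'))-f(x(t))-\langle\bar v,x(t')-x(t)\rangle$$

is nonnegative and vanishes at $t'=t$. Both $x(\cdot)$ and $f(x(\cdot))$ are Lipschitz, so $\frac{d}{dt}f(x(t))=\langle\bar v,\dot x(t)\rangle$ for almost every $t$. At those times,

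$$\frac\delta n\sum_i\zeta_i(Y_t,0)=\langle\bar v,P(w(t))-x(t)\rangle=\frac t2\,\frac d{dt}f(x(t)).\tag{20}$$

The right sides of (19) and (20) add up to $\frac12\frac d{dt}\big[t\,(f(x(t))-\hat f)\big]$. Insert this into (18), use $t_0=1/\nu$, and apply Lemma A.2:

$$\mathbb E[M_1^\star-M_{t_0}^\star]\ge\frac\nu4\,\mathbb E[f(x(1))-\hat f]-\frac14\,\mathbb E[f(x(t_0))-\hat f]-128\,GR\sqrt d\,L.$$

The function $f$ is $2G$-Lipschitz, and $\mathcal X$ has diameter at most $2R$. Hence $f(x(t_0))-\hat f\le\Delta+4GR\le6GR$. Moreover,

$$\Gamma=\min_{\mathcal X}(M_1-M_{t_0})\ge M_1^\star-\max_{\mathcal X}M_{t_0},$$

and

$$\max_{\mathcal X}M_{t_0}-M_{t_0}^\star\le\frac{R^2/2+2R^2}{\eta}=80\,GR\sqrt d\,L.$$

The total error is at most $208\,GR\sqrt d\,L+\frac32GR\le209\,GR\sqrt d\,L$. □

### D. Proof of Theorem III.2

The weight $S_i$ is at most the sum of all exponential variables $E$ drawn with index $i$. That sum is compound Poisson, with expected number of terms at most $\nu/n$. Since $\mathbb Ee^{E/2}=2$, we have $\mathbb Ee^{S_i/2}\le e^{\nu/n}$. The inequality $u_+\le e^{u/2}$ then gives

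$$n\,\mathbb E(B-4\nu/n)_+\le n\sum_i\mathbb Ee^{S_i/2-2\nu/n}\le n^2e^{-\nu/n}\le1.$$

Theorem II.3 gives $0\le\hat f'-\hat f\le\Delta\le2GR$. Together with (9), this implies

$$\mathbb E\Gamma\le4\nu\,\mathbb E[\hat f'-\hat f]+2GR.$$

Comparing with (11) and using $2GR\le GR\sqrt d\,L$,

$$\mathbb E[\hat f'-\hat f]\ge\frac1{16}\mathbb E[f(x(1))-\hat f]-\frac{210\,GR\sqrt d\,L}{4\nu}.$$

This proves the first inequality in (12). The new incumbent has value

$$\min\{f(\bar x),f(x(1))\}\le\tfrac{15}{16}f(\bar x)+\tfrac1{16}f(x(1)).$$

Taking expectations and subtracting proves the second. □

### E. Proof of Theorem III.3

Theorem II.3 and the stopping rule give the output guarantee.

Since $\Delta\le2GR$, the parameter in (10) satisfies $\kappa\ge1000$. We have $\nu\ge2\kappa\log\kappa$ and $\log(2\kappa\log\kappa)\le2\log\kappa$. As $\nu/\log\nu$ is increasing in this range, $\nu/\log\nu\ge\kappa$. Theorem III.2 applies with $\mathcal E\le53\Delta/2000\le\Delta/32$, so

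$$\mathbb E[\Delta'\mid\text{past}]\le\tfrac{31}{32}\Delta.\tag{21}$$

An epoch makes at most $\nu+n\le2\nu(\Delta)$ calls in conditional expectation. On $[0,2GR]$, define

$$V(\Delta)=64\int_0^\Delta\frac{\nu(\max\{r,\varepsilon\})}{\max\{r,\varepsilon\}}\,dr.$$

The integrand is positive and nonincreasing, so $V$ is nonnegative, increasing and concave. For $\Delta>\varepsilon$, Jensen's inequality and (21) give

$$\mathbb E[V(\Delta')\mid\text{past}]\le V\big(\tfrac{31}{32}\Delta\big)\le V(\Delta)-2\nu(\Delta).$$

Sum over the epochs before termination and apply monotone convergence. The expected number of calls is at most

$$n+V(2GR)=n+64\,\nu(\varepsilon)+64\int_\varepsilon^{2GR}\frac{\nu(r)}r\,dr,$$

which is of the order (13). Replacing the cost $2\nu(\cdot)$ by $1$ in the same argument bounds the expected number of epochs by $32(1+\log(2GR/\varepsilon))$. In particular, the algorithm terminates almost surely.

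An iteration uses $O(d)$ arithmetic and $O(1)$ basic operations. The rest of an epoch uses $O(nd)$ arithmetic and $O(1)$ basic operations, which we charge to the $n$ calls in step 6. The table and the accumulators occupy $O(nd)$ numbers. □

### F. Proofs of the corollaries

*Proof of Corollary V.1.* Put $\varepsilon_j=2^{-j}\varepsilon_0$. Suppose that $f(x^j)-f^\star\le\varepsilon_j$. Run Algorithm 1 with tolerance $\varepsilon_{j+1}$ on a ball of radius $R_j$ about $x^j$, with $\omega=\frac12\|\cdot-x^j\|_2^2$. We choose $R_j$ so that this ball contains a global minimizer. The returned level is then a global lower bound, and the returned point $x^{j+1}$ continues the induction. Stop once $\varepsilon_{j+1}\le\varepsilon$.

In case (a), take $x^0=0$ and $\varepsilon_0=G^2/(2\lambda)$. This is a valid initial bound because $f(x)\ge f(0)-G\|x\|_2+\frac\lambda2\|x\|_2^2$. By strong convexity, $R_j=\sqrt{2\varepsilon_j/\lambda}\le G/\lambda$ suffices. The minimizer has norm at most $G/\lambda$, so $\|\psi'\|_2\le3G$ on the ball. Theorem III.3 applies with $3G$ in place of $G$. Stage $j$ costs $\tilde O(n+G\sqrt{d/(\lambda\varepsilon_j)})$ calls, and the second terms form a geometric series.

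In case (b), take $R_j=\varepsilon_j/\mu$. Each stage costs $\tilde O(n+\sqrt d\,G/\mu)$ calls. □

*Proof of Corollary V.2.* Every cut of $f_i$ has a slope parallel to $a_i$. Thus $\ell_i$ and $C_i$ need two scalars each.

During an epoch, represent $x$ and $w$ as linear combinations of four stored vectors. Two are the fixed vectors $x^c$ and $\nabla\ell$. The others, $\xi_1$ and $\xi_2$, initially equal $x(t_0)$ and $w(t_0)$. Also maintain the Gram matrix of these four vectors.

On a ball, $P(w)=x^c+w/\max\{1,\|w\|_2/R\}$. Hence (6) changes only the coefficients. So does the dense part of (7), which is $w\leftarrow w-\eta s(\lambda x+\nabla\ell)$. Both operations multiply the $2\times2$ matrix of coefficients of $(\xi_1,\xi_2)$ by an invertible triangular matrix, so that matrix stays invertible.

The rest of (7) adds a multiple of $a_i$ to $w$ and leaves $x$ unchanged. By invertibility, this can be done by adding suitable multiples of $a_i$ to $\xi_1$ and $\xi_2$. The call, the probability in (7) and the Gram update need only the inner products of $a_i$ with itself and with the four stored vectors. An iteration therefore costs $O(Z/n)$ in expectation.

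The rest of an epoch costs $O(d+Z)$. The expected total number of epochs is polylogarithmic, which gives the stated time. □

*Proof of Corollary V.3.* Apply Theorem III.3 on $\{\|x\|_2\le R\}$, with $\psi=0$ and

$$f_i(x)=\max_{y\in Y_i}\{\langle x,b-A_iy\rangle-\langle p_i,y\rangle\}.$$

Break ties by a fixed rule. Each cut is the affine function associated with a maximizer $y\in Y_i$. Forming the convex combinations (8) of these maximizers associates each table entry with a point $\bar y_i\in\operatorname{conv}Y_i$. Consequently,

$$-\hat f=\frac1n\sum_i\langle p_i,\bar y_i\rangle+R\,\Big\|\frac1n\sum_iA_i\bar y_i-b\Big\|_2.$$

At termination, $-\hat f\le-f(\bar x)+\varepsilon$. Weak duality gives $-f(\bar x)\le\mathrm{OPT}$. □

## References

[1] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, 2009.

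[2] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Comput. Math. Math. Phys.*, vol. 9, 1969.

[3] N. Loizou, S. Vaswani, I. H. Laradji, and S. Lacoste-Julien, "Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence," in *AISTATS*, 2021.

[4] A. Orvieto, S. Lacoste-Julien, and N. Loizou, "Dynamics of SGD with stochastic Polyak stepsizes: Truly adaptive variants and convergence to exact solution," in *NeurIPS*, 2022.

[5] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, "New variants of bundle methods," *Math. Program.*, vol. 69, 1995.

[6] A. Liu, M. A. Bragin, X. Chen, and X. Guan, "Accelerating level-value adjustment for the Polyak stepsize," *J. Optim. Theory Appl.*, vol. 206, 2025.

[7] J. Qin, A. Liu, M. Bragin, and N. Yu, "AccSPS learning rate: Accelerated convergence through decision-adjusted levels for stochastic Polyak stepsize."

[8] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher, "Block-coordinate Frank–Wolfe optimization for structural SVMs," in *ICML*, 2013.

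[9] J. Mairal, "Incremental majorization-minimization optimization with application to large-scale machine learning," *SIAM J. Optim.*, vol. 25, 2015.

[10] R. M. Gower, F. Kunstner, and M. Schmidt, "Variance reduced model based methods: New rates and adaptive step sizes," in *OPT Workshop*, 2023.

[11] H. Jiang, Y. T. Lee, Z. Song, and S. C.-w. Wong, "An improved cutting plane method for convex optimization, convex-concave games, and its applications," in *STOC*, 2020.

[12] M. Obozov and A. Gasnikov, "Optimal oracle complexity across all dimensions with quadratic work per iteration," arXiv:2612.37288, 2026.

[13] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811, 2022.

[14] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016.

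[15] S. Shalev-Shwartz and T. Zhang, "Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization," *Math. Program.*, vol. 155, 2016.

[16] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," in *STOC*, 2017.

[17] N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, and A. Sidford, "Leverage score sampling for faster accelerated regression and ERM," in *ALT*, 2020.

[18] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang, "Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances," in *STOC*, 2021.

[19] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," in *NeurIPS*, 2014.

[20] Y. Nesterov and V. Shikhman, "Quasi-monotone subgradient methods for nonsmooth convex minimization," *J. Optim. Theory Appl.*, vol. 165, 2015.

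[21] W. Krichene, A. Bayen, and P. Bartlett, "Accelerated mirror descent in continuous and discrete time," in *NeurIPS*, 2015.

[22] M. Even et al., "Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms," in *NeurIPS*, 2021.

[23] R. Alweiss, Y. P. Liu, and M. Sawhney, "Discrepancy minimization via a self-balancing walk," in *STOC*, 2021.

[24] J. Bierkens, P. Fearnhead, and G. Roberts, "The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data," *Ann. Statist.*, vol. 47, 2019.

[25] G. E. Crooks, "Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences," *Phys. Rev. E*, vol. 60, 1999.

[26] G. Braun, C. Guzmán, and S. Pokutta, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory," *IEEE Trans. Inf. Theory*, vol. 63, 2017.
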